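\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\title{Global Convergence of a Continuous Two-Layer Model\\ Beyond the Uniform Target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove global convergence for the one-dimensional training dynamics of E, Ma and Wu, which is the Wasserstein gradient flow of a maximum mean discrepancy on the circle. For smooth kernels, this was known when the target is uniform and the initial distribution has a sufficiently integrable density. We treat the periodic Gaussian feature of any width, and more generally analytic, cyclically totally positive features. For almost every target, the flow converges to the target from every atomless initial distribution. The same holds for every target after an arbitrarily small random perturbation of the feature. Without any perturbation, a generic initial distribution converges to every target, and the particle method reaches any prescribed accuracy from every configuration of sufficiently many distinct particles. A counterexample shows that positive definiteness of the kernel alone does not give global convergence.
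\end{abstract}

\tableofcontents

\section{Introduction}

We study whether gradient descent finds the global minimum in a continuous two-layer model with one-dimensional weights. The model represents a function as $f_\rho(x)=\int\varphi(x-w)\rho(dw)$, where $\varphi$ is a feature and $\rho$ is a probability distribution on the circle. Training against the target $f_{\rho^*}$ leads to the equation
\begin{equation}\label{eq:flow}
\partial_t\rho_t=\partial_w\big(\rho_t\,\partial_wK*(\rho_t-\rho^*)\big),
\end{equation}
where $K$ is the autocorrelation of $\varphi$. E, Ma and Wu \cite[Section 7.1]{EMW} proved that $\rho_t\to\rho^*$ if $\rho^*$ is uniform and $\rho_0$ has a differentiable density. Their experiments with the periodic Gaussian feature
\begin{equation}\label{eq:gauss}
\varphi(x)=\sum_{k\in\ZZ}e^{-(x-2k\pi)^2/h^2}
\end{equation}
also show convergence for non-uniform targets, which their theorems do not cover.

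The problem has three inputs: the target, the feature and the initial distribution. We work with a class of totally positive features which contains \eqref{eq:gauss} for every $h>0$, and with atomless initial distributions. In this setting any two of the inputs may be arbitrary, provided that the third is typical. Our main result, Theorem~\ref{thm:main}, states that for every feature and almost every target, $\rho_t\to\rho^*$ from \emph{every} atomless $\rho_0$, and that the same is true for \emph{every} target and almost every feature. Theorem~\ref{thm:generic} states that for every feature, a generic $\rho_0$ converges to \emph{all} targets, uniformly in the target. No closeness of $\rho_0$ to $\rho^*$ is required, and neither measure needs a density.

Three further results involve no typicality assumption. The particle method, that is, the network of finite width, approaches any target to any given accuracy from every initialization with distinct weights, once the width exceeds a threshold that depends only on the feature and the accuracy (Theorem~\ref{thm:particle}). For the uniform target and all the kernels of \cite{EMW}, convergence holds if and only if $\rho_0$ has no atoms (Theorem~\ref{thm:uniform}). Finally, there is an analytic positive definite kernel for which convergence fails on an open set of targets and initial distributions (Proposition~\ref{prop:counter}).

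The earlier results closest to ours fall into four groups.
\begin{enumerate}
\item Global convergence to the uniform target. The proof in \cite{EMW} uses the relative entropy. Lin and Rigollet \cite{LR} obtain the rate $o(1/t)$ for the risk by an entropy argument on closed manifolds, for initial densities in $L^p$ with $p>1$.
\item Local convergence to non-uniform targets. This is studied in \cite[Section 7.2]{EMW} under the condition $\hat K(k)\asymp1/|k|$. Chizat, Colombo, Colombo and Fern\'andez-Real \cite{CCCF} prove polynomial rates for Riesz kernels on the torus, for positive Sobolev densities with small initial risk.
\item Global convergence for kernels that are not differentiable on the diagonal, such as the Coulomb kernel \cite{BV,CCCF}. See \cite{DSBHS,RSW} for the distance and energy kernels.
\item Convergence under hypotheses on the trajectory \cite{AKSG,KSCBC}, for homogeneous models under the assumption that a limit exists \cite{CB}, or for a modified dynamics \cite{DLRR}.
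\end{enumerate}
We are not aware of a published result on the global convergence of \eqref{eq:flow} to general targets for a fixed smooth, strictly positive definite kernel.

The difficulty is that a smooth kernel has many stationary points made of finitely many atoms \cite{FR}, while for a non-uniform target the derivative of the relative entropy has no evident sign. Our proof has three steps. First, a Pfaffian identity shows that every stationary point other than $\rho^*$ has an atom at a nondegenerate local maximum of its potential. This step combines cyclic total positivity \cite{MSW,Karlin} with an integral formula of de Bruijn \cite{dB}; Pfaffians of the derivative of a Gaussian also occur in random matrix theory \cite{TZ}. Second, an atomless distribution cannot concentrate at such an atom. The same mechanism is known for the Kuramoto model \cite{BCM}. Third, the trajectory must be shown to have a single limit point. This is not automatic for nonlocal gradient flows, as the examples of Park and Pego \cite{PP} show. We prove that a trajectory without a limit produces uncountably many stationary points with the same masses, and we exclude this for typical data by transversality.

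\begin{remark}
When the feature, the target and the atomless initial distribution are all arbitrary in our class, we prove that $\rho^*$ is the only possible limit, but not that the limit exists. We obtain rates only for the uniform target.
\end{remark}

\paragraph{Notations.} Let $\TT=\RR/2\pi\ZZ$ and let $\lambda$ be the uniform distribution on $\TT$. For functions we write $\hat g(k)=\int ge^{-ikx}d\lambda$, and convolutions are taken with respect to $\lambda$. For measures we write $\hat\rho(k)=\int e^{-ikw}\rho(dw)$. The space $\cP(\TT)$ of probability measures carries the Wasserstein distance $W_2$, which metrizes weak convergence and makes it compact. We set $\Sigma_n=\{m\in(0,1]^n:\sum_im_i=1\}$. ``Analytic'' means real analytic.

\section{The model}

\subsection{The gradient flow}

Let $\varphi$ be a real even function on $\TT$ and let $K=\varphi*\varphi$. The risk and the potential are
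\begin{align}
\CR(\rho)&=\frac12\int(f_\rho-f_{\rho^*})^2d\lambda=\frac12\sum_{k\in\ZZ}\hat K(k)\,|\hat\rho(k)-\hat\rho^*(k)|^2,\label{eq:risk}\\
V_\rho(w)&=K*(\rho-\rho^*)(w)=\int(f_\rho-f_{\rho^*})(x)\,\varphi(x-w)\,\lambda(dx).\label{eq:potential}
\end{align}
As in \cite{EMW}, we always assume that $K$ has three bounded derivatives and that $\hat K(k)>0$ for all $k$. Then $\CR(\rho)=0$ only for $\rho=\rho^*$. By compactness of $\cP(\TT)^2$, $\CR(\rho)\to0$ is equivalent to $W_2(\rho,\rho^*)\to0$, uniformly in $\rho^*$.

Since $K'$ is Lipschitz, the standard theory of characteristics \cite{Dob} applies. For every $\rho_0\in\cP(\TT)$, equation \eqref{eq:flow} has a unique global solution $\rho_t=(X_t)_\#\rho_0$, where
\[
\partial_tX_t=-V_{\rho_t}'(X_t),\qquad X_0=\mathrm{id}.
\]
Each $X_t$ is an orientation preserving diffeomorphism of $\TT$. For fixed $t$, the measure $\rho_t$ depends continuously on $(\rho_0,\rho^*)$. Moreover,
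\begin{equation}\label{eq:diss}
\frac{d}{dt}\CR(\rho_t)=-\CD(\rho_t),\qquad\CD(\rho):=\int|V_\rho'|^2d\rho .
\end{equation}

We call $\mu$ \emph{stationary} if $\CD(\mu)=0$, that is, if $V_\mu'=0$ on the support of $\mu$. The functional $\CD$ is continuous in $(\rho,\rho^*)$, and $t\mapsto\rho_t$ is Lipschitz. Hence $\CD(\rho_t)$ is uniformly continuous in $t$. It is also integrable, so it tends to zero. Thus all limit points of a trajectory are stationary, and they have the same risk.

\subsection{Totally positive features}

\begin{assumption}\label{ass}
The feature $\varphi$ is even and analytic, and $\hat\varphi(k)\ne0$ for all $k$. For every odd $N$,
\begin{equation}\label{eq:tp}
\det\big[\varphi(x_i-w_j)\big]_{i,j=1}^N\ge0
\end{equation}
whenever $0\le x_1<\dots<x_N<2\pi$ and $0\le w_1<\dots<w_N<2\pi$.
\end{assumption}

Condition \eqref{eq:tp} is the cyclic total positivity of \cite{MSW,Karlin}. Given a summable sequence $a=(a_j)_{j\ge1}$ of nonnegative numbers, define the feature $\varphi^a$ by
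\begin{equation}\label{eq:perturb}
\widehat{\varphi^a}(k)=\hat\varphi(k)\prod_{j\ge1}(1+a_jk^2)^{-1}.
\end{equation}
The next lemma is classical. We include its short proof.

\begin{lemma}\label{lem:examples}
The feature \eqref{eq:gauss} satisfies Assumption~\ref{ass} for every $h>0$. If $\varphi$ satisfies Assumption~\ref{ass}, so does $\varphi^a$.
\end{lemma}

\begin{proof}
In both cases the Fourier coefficients are even in $k$, nonzero and exponentially decaying, so only \eqref{eq:tp} needs proof. Among bounded measurable periodic functions, \eqref{eq:tp} is preserved by positive multiples, reflection and pointwise limits. It is also preserved by convolution, because
\[
\det[(g*\tilde g)(x_i-w_j)]=\int_{0\le y_1<\dots<y_N<2\pi}\det[g(x_i-y_l)]\,\det[\tilde g(y_l-w_j)]\,\lambda^{\otimes N}(dy).
\]

For $b>0$, let $g_b$ be the periodic function equal to $e^{-x/b}$ on $[0,2\pi)$, and let $q=e^{-2\pi/b}$. Then $g_b(x_i-w_j)=e^{-x_i/b}e^{w_j/b}M_{ij}$, where $M_{ij}=1$ if $x_i\ge w_j$ and $M_{ij}=q$ otherwise. The $i$-th row of $M$ is $(1,\dots,1,q,\dots,q)$ with $p_i$ ones, where $0\le p_1\le\dots\le p_N\le N$. The determinant vanishes if two of the $p_i$ agree, or if both $0$ and $N$ occur. If $p=(1,\dots,N)$, it equals $(1-q)^{N-1}$. If $p=(0,\dots,N-1)$, it equals $(-1)^{N-1}q(1-q)^{N-1}$. Since $N$ is odd, $g_b$ satisfies \eqref{eq:tp}.

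The coefficients of $g_b$ are a positive multiple of $(1+ibk)^{-1}$. Convolving $g_b$ with its reflection, we see that the function with coefficients $(1+b^2k^2)^{-1}$ satisfies \eqref{eq:tp}. Finite convolutions and a uniform limit give the claim for $\varphi^a$. The coefficients of \eqref{eq:gauss} are a positive multiple of $e^{-\gamma k^2}$, with $\gamma=h^2/4$. This is the limit as $l\to\infty$ of $(1+\gamma k^2/l)^{-l}$, which is dominated by $(1+\gamma k^2)^{-1}$. Hence \eqref{eq:gauss} is also a uniform limit of functions satisfying \eqref{eq:tp}.
\end{proof}

\section{Stationary points}

Assumption~\ref{ass} is in force throughout this section. The target is arbitrary.

\subsection{The number of atoms}

The following is a uniform version of an observation of Fellner and Raoul \cite{FR}.

\begin{lemma}\label{lem:finite}
Let $\Lambda\subset\cP(\TT)\setminus\{\rho^*\}$ be compact. Then the number of zeros of $V_\mu'$ is bounded uniformly over $\mu\in\Lambda$. In particular, the stationary measures in $\Lambda$ are finitely supported, with a bounded number of atoms.
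\end{lemma}

\begin{proof}
Otherwise there are $\mu_j\to\mu\in\Lambda$ such that $V'_{\mu_j}$ has at least $j$ zeros. By compactness of $\TT$, there is a point $w$ in every neighborhood of which the number of zeros of $V'_{\mu_j}$ is unbounded in $j$. Since $V_{\mu_j}\to V_\mu$ in every $C^p$, Rolle's theorem shows that $V_\mu'$ vanishes to infinite order at $w$. By analyticity $V_\mu'\equiv0$. Since $\hat K(k)>0$, this gives $\mu=\rho^*$, a contradiction.
\end{proof}

\subsection{A Pfaffian identity}

On the space of analytic functions on $\TT$, consider the alternating forms
\[
\ell(f)=\int f\,d\lambda,\qquad\omega(f,g)=\int(fg'-f'g)\,d\lambda,\qquad\Omega_n=\ell\wedge\omega^{\wedge n}\quad(n\ge0).
\]
We normalize wedge products by $(\alpha_1\wedge\dots\wedge\alpha_p)(g_1,\dots,g_p)=\det[\alpha_i(g_j)]$ for linear forms $\alpha_i$. Up to a constant factor, $\Omega_n(g_0,\dots,g_{2n})$ is the Pfaffian of the matrix $[\omega(g_i,g_j)]$ bordered by the vector $(\ell(g_j))$.

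Write $e_x(f)=f(x)$ and $e_x'(f)=f'(x)$. Then $\ell=\int e_x\,d\lambda$ and $\omega=\int e_x\wedge e_x'\,d\lambda$, and multilinearity gives de Bruijn's formula
\begin{equation}\label{eq:debruijn}
\Omega_n(g_0,\dots,g_{2n})=\int_{\TT^{n+1}}\Delta(x_0,\dots,x_n)\,\lambda^{\otimes(n+1)}(dx).
\end{equation}
Here $\Delta$ is the determinant whose $j$-th column is
\[
\big(g_j(x_0),\,g_j(x_1),\,g_j'(x_1),\,\dots,\,g_j(x_n),\,g_j'(x_n)\big)^T .
\]
Let $\varphi_w=\varphi(\cdot-w)$ and $\psi_w=\partial_w\varphi_w=-\varphi_w'$. For $y\in\TT$ and a set $S=\{w_1,\dots,w_n\}$ of $n\ge0$ distinct points, define
\[
Z(y;S)=\Omega_n(\varphi_y,\varphi_{w_1},\psi_{w_1},\dots,\varphi_{w_n},\psi_{w_n}).
\]
This does not depend on the ordering of $S$.

\begin{lemma}\label{lem:positive}
We have $Z(y;S)=0$ for $y\in S$, and $Z(y;S)>0$ for $y\notin S$.
\end{lemma}

\begin{proof}
The first claim holds because $\Omega_n$ is alternating. Let $y\notin S$, and let $g_0,\dots,g_{2n}$ be the functions in the definition of $Z(y;S)$. Represent all points in $[0,2\pi)$. For distinct $x_0,\dots,x_n$ and small $\eps>0$, form the lists
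\begin{align*}
\xi&=(x_0,x_1,x_1+\eps,\dots,x_n,x_n+\eps),\\
\eta&=(y,w_1,w_1+\eps,\dots,w_n,w_n+\eps).
\end{align*}
Each list is sorted by permuting blocks, of which all but one have length two. Such a permutation is even, so $\det[\varphi(\xi_i-\eta_j)]\ge0$ by \eqref{eq:tp}. Dividing by $\eps^{2n}$ and letting $\eps\to0$ gives $\Delta(x_0,\dots,x_n)\ge0$. By continuity, $\Delta\ge0$ everywhere.

By \eqref{eq:debruijn}, it remains to exclude $\Delta\equiv0$. Suppose that this holds. For distinct $x_i$, invertible row operations turn the $j$-th column into the divided differences of $g_j$ of orders $0,\dots,2n$ at the nodes $x_0,x_1,x_1,\dots,x_n,x_n$. Letting all nodes tend to a point $x$, we find that the Wronskian of $g_0,\dots,g_{2n}$ vanishes at every $x$. Analytic functions with zero Wronskian are linearly dependent. But the $g_j$ are the convolutions of $\varphi$ with the linearly independent distributions $\delta_y$, $\delta_{w_i}$, $-\delta_{w_i}'$, and convolution with $\varphi$ is injective. This is a contradiction.
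\end{proof}

\begin{lemma}\label{lem:identity}
Let $\mu\in\cP(\TT)$, and let $S=\{w_1,\dots,w_n\}$ be a set of $n\ge0$ zeros of $V_\mu'$. Then
\begin{equation}\label{eq:identity}
\int Z(y;S)\,(\mu-\rho^*)(dy)=2n\sum_{i=1}^nZ\big(w_i;S\setminus\{w_i\}\big)\,V_\mu''(w_i).
\end{equation}
\end{lemma}

\begin{proof}
Let $r=f_\mu-f_{\rho^*}=\int\varphi_y\,(\mu-\rho^*)(dy)$, and let $g_{2i-1}=\varphi_{w_i}$, $g_{2i}=\psi_{w_i}$. The left side of \eqref{eq:identity} is $\Omega_n(r,g_1,\dots,g_{2n})$. Since $\mu$ and $\rho^*$ have equal mass, $\ell(r)=0$. This settles the case $n=0$. For $n\ge1$, the contraction of $\Omega_n$ with $r$ is
\[
\iota_r\Omega_n=-n\,\ell\wedge(\iota_r\omega)\wedge\omega^{\wedge(n-1)}=n\,(\iota_r\omega)\wedge\Omega_{n-1}.
\]
Written out, this reads
\[
\Omega_n(r,g_1,\dots,g_{2n})=n\sum_{j=1}^{2n}(-1)^{j-1}\omega(r,g_j)\,\Omega_{n-1}(g_1,\dots,g_{j-1},g_{j+1},\dots,g_{2n}).
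\]
Integration by parts gives $\omega(r,g)=2\int rg'\,d\lambda$. By \eqref{eq:potential}, therefore,
\[
\omega(r,\varphi_w)=-2V_\mu'(w),\qquad\omega(r,\psi_w)=-2V_\mu''(w).
\]
So the terms with odd $j$ vanish. In the term $j=2i$, we move $\varphi_{w_i}$ to the front past an even number of arguments, and the term becomes $2V_\mu''(w_i)Z(w_i;S\setminus\{w_i\})$.
\end{proof}

\begin{proposition}\label{prop:unstable}
Every stationary $\mu\ne\rho^*$ has an atom $w$ with $V_\mu''(w)<0$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:finite}, the support $S=\{w_1,\dots,w_n\}$ of $\mu$ is finite. Suppose that $V_\mu''(w_i)\ge0$ for all $i$. By Lemma~\ref{lem:positive}, the right side of \eqref{eq:identity} is nonnegative, while the left side equals $-\int Z(y;S)\rho^*(dy)\le0$. Hence both sides vanish. The strict positivity in Lemma~\ref{lem:positive} then shows that $V_\mu''(w_i)=0$ for all $i$, and that $\rho^*$ is supported in $S$.

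Now apply \eqref{eq:identity} with $S\setminus\{w_i\}$ in place of $S$. The right side is zero, and we obtain
\[
Z\big(w_i;S\setminus\{w_i\}\big)\,(\mu-\rho^*)(\{w_i\})=0 .
\]
This holds for every $i$, so $\mu=\rho^*$, a contradiction.
\end{proof}

\section{Global convergence}

\subsection{The uniform target}

The uniform target needs a separate argument, since every rotation of a stationary point is then stationary. Assumption~\ref{ass} is not used here. We replace the entropy of \cite{EMW,LR}, which is infinite for singular measures, by an entropy of spacings of the kind used in statistics by Vasicek \cite{Vas}.

Let $Q_0(s)=\inf\{x\in[0,2\pi):\rho_0([0,x])>s\}$ for $s\in[0,1)$, and extend it by $Q_0(s+1)=Q_0(s)+2\pi$. For $0<\delta<1$, set
\[
H_\delta(\rho_0)=\int_0^1\log\frac{2\pi\delta}{Q_0(s+\delta)-Q_0(s)}\,ds ,
\]
where the value $+\infty$ is allowed.

\begin{theorem}\label{thm:uniform}
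Let $\rho^*=\lambda$. Let $K$ have three bounded derivatives and positive Fourier coefficients. Then for all $\rho_0\in\cP(\TT)$, $\delta\in(0,1)$ and $t>0$,
\begin{equation}\label{eq:uniform}
\CR(\rho_t)\le\frac{H_\delta(\rho_0)}{2t}+\frac\pi2\,\|K'''\|_\infty\,\delta .
\end{equation}
Moreover, $W_2(\rho_t,\lambda)\to0$ if and only if $\rho_0$ is atomless.
\end{theorem}

\begin{proof}
Lift $X_t$ to $\RR$, and set $Q_t=X_t\circ Q_0$ and $d_t(s)=Q_t(s+\delta)-Q_t(s)$. Modulo $2\pi$, the map $Q_t$ pushes Lebesgue measure on $[0,1)$ forward to $\rho_t$. Since $Q_t(s+1)=Q_t(s)+2\pi$, we have $\int_0^1d_t\,ds=2\pi\delta$.

To prove \eqref{eq:uniform} we may assume $H_\delta(\rho_0)<\infty$, so that $d_0>0$ almost everywhere. The function $V''_{\rho_t}=K''*\rho_t$ has Lipschitz constant at most $\|K'''\|_\infty$. Therefore
\[
\partial_t\log d_t(s)=-\frac{V_{\rho_t}'(Q_t(s+\delta))-V_{\rho_t}'(Q_t(s))}{d_t(s)}\ge-V_{\rho_t}''(Q_t(s))-\frac12\|K'''\|_\infty\,d_t(s).
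\]
We also have
\[
-\int V_{\rho_t}''\,d\rho_t=\sum_kk^2\hat K(k)|\hat\rho_t(k)|^2\ge2\CR(\rho_t).
\]
Integrating in $s$ and in time gives
\[
\int_0^1\log d_t\,ds-\int_0^1\log d_0\,ds\ge2\int_0^t\CR(\rho_\tau)\,d\tau-\pi\delta\|K'''\|_\infty\,t .
\]
By Jensen's inequality, the left side is at most $H_\delta(\rho_0)$. Since the risk is nonincreasing, \eqref{eq:uniform} follows.

Suppose that $\rho_0$ is atomless. Then all sufficiently short arcs have mass less than $\delta$, whereas the closed arc from $Q_0(s)$ to $Q_0(s+\delta)$ has mass at least $\delta$. Hence $\inf d_0>0$ and $H_\delta(\rho_0)<\infty$. Letting $t\to\infty$ and then $\delta\to0$ in \eqref{eq:uniform} proves convergence. Conversely, if $\rho_0$ has an atom of mass $c$, then so does every $\rho_t$. Every limit point then has an atom of mass at least $c$.
\end{proof}

\begin{remark}
Suppose that every arc of length $r$ has $\rho_0$-mass at most $Cr^\alpha$ for some $\alpha>0$, as for the Cantor measure. Then $d_0\ge(\delta/C)^{1/\alpha}$, and the choice $\delta=1/t$ gives $\CR(\rho_t)=O(\log t/t)$. For $N\ge2$ distinct particles of equal mass, $H_{1/N}$ is finite, so the limiting risk is $O(1/N)$.
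\end{remark}

\subsection{Limit points for general targets}

For the rest of this section and in Section~\ref{sec:particle}, Assumption~\ref{ass} is in force. We first show that the flow cannot create an atom at a nondegenerate local maximum of the potential.

\begin{lemma}\label{lem:atom}
Suppose that $\rho_t\to\mu$, and that $w$ is an atom of $\mu$ with $V_\mu''(w)<0$. Then $\rho_0$ has an atom of mass at least $\mu(\{w\})$.
\end{lemma}

\begin{proof}
Since $\mu$ is stationary, $V_\mu'(w)=0$. Also $V_{\rho_t}\to V_\mu$ in $C^2$. Hence there are a short arc $J=[w-\eta,w+\eta]$ and constants $c,T>0$ such that, for $t\ge T$,
\[
V_{\rho_t}''\le-c\ \text{ on }J,\qquad V_{\rho_t}'(w-\eta)>0>V_{\rho_t}'(w+\eta).
\]
The velocity $-V'_{\rho_t}$ points strictly outward at both ends of $J$, so no characteristic enters $J$ after time $T$. The sets $X_t^{-1}(J)$ therefore decrease for $t\ge T$. Their intersection $A$ satisfies
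\[
\rho_0(A)=\lim_{t\to\infty}\rho_t(J)\ge\mu(\{w\}).
\]
The distance between two distinct characteristics that remain in $J$ grows at least by the factor $e^{c(t-T)}$, which is impossible for all time. So $A$ is a single point.
\end{proof}

We next describe what happens when the limit does not exist. The main observation is that moving mass from one cluster to another costs a proportional amount of risk.

\begin{proposition}\label{prop:continuum}
Suppose that $\rho_t$ does not converge as $t\to\infty$. Then there are $n\ge1$ and $m\in\Sigma_n$ such that uncountably many limit points have the form $\sum_{i=1}^nm_i\delta_{w_i}$, with distinct $w_i$.
\end{proposition}

\begin{proof}
Let $\Lambda$ be the compact set of limit points, and let $\CR_\infty=\lim_t\CR(\rho_t)$. We have $\CR_\infty>0$, since otherwise $\rho_t\to\rho^*$. Thus $\rho^*\notin\Lambda$. By Lemma~\ref{lem:finite}, we can choose $\mu=\sum_{i=1}^nm_i\delta_{w_i}\in\Lambda$ with the largest possible number $n$ of atoms.

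Choose a small $\eta>0$ such that the arcs $|w-w_i|\le2\eta$ are disjoint and contain no zero of $V_\mu'$ except their centers. Let $\chi_i$ be a smooth function that equals $1$ for $|w-w_i|\le\eta$ and $0$ for $|w-w_i|\ge2\eta$. There are $r_0,c>0$ such that every $\rho$ with $W_2(\rho,\mu)\le r_0$ satisfies, for all $i$,
\begin{equation}\label{eq:nbhd}
|V_\rho'|\ge c\ \text{ on }\{\eta\le|w-w_i|\le2\eta\},\qquad\rho\big(\{|w-w_i|<\eta\}\big)>0 .
\end{equation}
Since $\rho_t$ does not converge, we may also assume $r_0<\limsup_tW_2(\rho_t,\mu)$. Whenever $W_2(\rho_t,\mu)\le r_0$, we have
\begin{equation}\label{eq:flux}
\Big|\frac d{dt}\int\chi_i\,d\rho_t\Big|=\Big|\int\chi_i'\,V_{\rho_t}'\,d\rho_t\Big|\le\frac{\|\chi_i'\|_\infty}{c}\,\CD(\rho_t).
\end{equation}

Fix $r\in(0,r_0)$. Take $t_j\to\infty$ with $\rho_{t_j}\to\mu$ and $W_2(\rho_{t_j},\mu)<r$. Let $s_j$ be the first time after $t_j$ at which $W_2(\rho_t,\mu)=r$. Along a subsequence, $\rho_{s_j}$ tends to some $\mu_r\in\Lambda$ with $W_2(\mu_r,\mu)=r$. By \eqref{eq:flux} and \eqref{eq:diss},
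\[
\Big|\int\chi_i\,d(\rho_{s_j}-\rho_{t_j})\Big|\le\frac{\|\chi_i'\|_\infty}{c}\big(\CR(\rho_{t_j})-\CR_\infty\big)\to0 .
\]
Hence $\int\chi_i\,d\mu_r=m_i$. By \eqref{eq:nbhd}, the finitely supported measure $\mu_r$ has an atom in each of the $n$ arcs $|w-w_i|<\eta$. By the maximality of $n$, it has no further atoms. Its masses are therefore $m_1,\dots,m_n$. Different values of $r$ give different measures.
\end{proof}

We call the pair $(\varphi,\rho^*)$ \emph{degenerate} if $\rho^*\ne\lambda$ and, for some $n$ and some $m\in\Sigma_n$, there are uncountably many stationary measures $\sum_im_i\delta_{w_i}$, with distinct $w_i$, that all have the same risk. This notion does not involve the initial distribution.

\begin{theorem}\label{thm:criterion}
Let $\varphi$ satisfy Assumption~\ref{ass}, let $\rho^*\in\cP(\TT)$, and let $\rho_0$ be atomless. If $\rho_t$ converges, its limit is $\rho^*$. If $(\varphi,\rho^*)$ is not degenerate, then $\rho_t$ does converge.
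\end{theorem}

\begin{proof}
A limit $\mu\ne\rho^*$ would have an atom with $V_\mu''<0$, by Proposition~\ref{prop:unstable}. Lemma~\ref{lem:atom} would then produce an atom of $\rho_0$. This proves the first claim. The second follows from Theorem~\ref{thm:uniform} if $\rho^*=\lambda$, and from Proposition~\ref{prop:continuum} otherwise.
\end{proof}

\subsection{Typical targets and typical features}

It remains to show that degenerate pairs are rare. To give $n+1$ stationary points the same risk one must solve $n$ equations, but the masses provide only $n-1$ unknowns. The next lemma makes this count rigorous, by the usual argument for parametric transversality.

\begin{lemma}\label{lem:sard}
Let $\Theta\subset\RR^M$ be open, and let $F(w,m,\theta)$ be a $C^\infty$ function on $\TT^n\times\Sigma_n\times\Theta$. Consider the set of $\theta$ for which there exist $m\in\Sigma_n$ and $w^0,\dots,w^n\in\TT^n$ such that
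\begin{enumerate}
\item[(i)] $\nabla_wF(w^p,m,\theta)=0$ for $0\le p\le n$;
\item[(ii)] $F(w^p,m,\theta)=F(w^0,m,\theta)$ for $1\le p\le n$;
\item[(iii)] the vectors $\nabla_\theta F(w^p,m,\theta)-\nabla_\theta F(w^0,m,\theta)$, $1\le p\le n$, are linearly independent.
\end{enumerate}
This set has Lebesgue measure zero.
\end{lemma}

\begin{proof}
Let $\Psi(w^0,\dots,w^n,m,\theta)\in\RR^n$ have components $F(w^p,m,\theta)-F(w^0,m,\theta)$. The points where $\Psi=0$ and $\partial_\theta\Psi$ has rank $n$ form a smooth manifold $\mathcal M$, whose tangent space is $\ker d\Psi$. At a point of $\mathcal M$ where (i) holds, the derivatives of $\Psi$ in $w^0,\dots,w^n$ vanish. Every tangent vector there satisfies
\[
\partial_\theta\Psi\,\delta\theta=-\partial_m\Psi\,\delta m .
\]
The right side lies in a fixed subspace of dimension at most $n-1$, while $\partial_\theta\Psi$ maps onto $\RR^n$. Hence $\delta\theta$ is confined to a proper subspace of $\RR^M$. So every $\theta$ in our set is a critical value of the projection $\mathcal M\to\Theta$, and Sard's theorem applies.
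\end{proof}

We say that a random target is \emph{nonsingular} if its coefficients $\hat\rho^*(1),\hat\rho^*(2),\dots$ are independent and each has a density on $\CC$. Such targets exist arbitrarily close to any $\nu\in\cP(\TT)$. An example is
\[
\rho^*=(1-\eta)\nu+\eta\Big(1+\sum_{k\ge1}\beta_k(\xi_k\cos kw+\xi_k'\sin kw)\Big)\lambda,
\]
where $0<\eta\le1$, $\beta_k>0$, $\sum_k\beta_k\le1/2$, and the $\xi_k,\xi_k'$ are independent and uniform on $[-1,1]$.

\begin{theorem}[Main theorem]\label{thm:main}
Let $\varphi$ satisfy Assumption~\ref{ass}. For instance, $\varphi$ may be the periodic Gaussian \eqref{eq:gauss} with any $h>0$.
\begin{enumerate}
\item[(a)] There is a meager Borel set $B\subset\cP(\TT)$, which every nonsingular random target avoids almost surely, such that for every $\rho^*\notin B$ and every atomless $\rho_0$,
\[
\lim_{t\to\infty}W_2(\rho_t,\rho^*)=0 .
\]
\item[(b)] Let $\rho^*\in\cP(\TT)$ be arbitrary. Let $(\eps_j)$ be any summable sequence of positive numbers, and let the $a_j$ be independent and uniform on $(0,\eps_j)$. With probability one, the flow with the feature $\varphi^a$ of \eqref{eq:perturb} converges to $\rho^*$ simultaneously for all atomless $\rho_0$.
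\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:criterion} and Lemma~\ref{lem:examples}, it suffices to exclude degeneracy. In both parts we apply Lemma~\ref{lem:sard} to $F=\CR(\mu)$, where $\mu=\sum_im_i\delta_{w_i}$. Since $\partial_{w_i}F=m_iV_\mu'(w_i)$, condition (i) says that the measures $\mu^p=\sum_im_i\delta_{w_i^p}$ are stationary. For measurability we use the following fact: in a compact metric space, the intersection of an open set and a closed set is $\sigma$-compact, and so is any continuous image of it.

\medskip\noindent\emph{Proof of (a).} Let $B_n$ be the set of targets for which there exist $m\in\Sigma_n$ and $w^0,\dots,w^n$ such that $\mu^0,\dots,\mu^n$ are stationary, have equal risk, and are linearly independent. Let $B=\bigcup_nB_n$.

If $(\varphi,\rho^*)$ is degenerate, then $\rho^*\in B$. Indeed, a finite subset of $\TT$ supports only finitely many measures with given masses. So we can choose $\mu^0,\dots,\mu^n$ from the uncountable family in such a way that each has an atom outside the supports of its predecessors.

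Let $L=n(n+1)/2$. A linear combination of the $\mu^p$ has at most $2L$ atoms. By the Vandermonde determinant, it vanishes if its Fourier coefficients vanish for $|k|\le L$. Thus the $\mu^p$ are linearly independent exactly when the vectors $(\hat\mu^p(k))_{|k|\le L}$ are. This is an open condition, so $B_n$ is $\sigma$-compact.

Fix the coefficients $\hat\rho^*(k)$ for $|k|>L$, and take $\theta=(\hat\rho^*(k))_{k=1}^L\in\CC^L\simeq\RR^{2L}$ as the parameter. Formula \eqref{eq:risk} defines a smooth function $F$ for all $\theta$, and
\[
\nabla_\theta F(w^p,m,\theta)-\nabla_\theta F(w^0,m,\theta)=-2\Big(\hat K(k)\big(\hat\mu^p(k)-\hat\mu^0(k)\big)\Big)_{k=1}^L .
\]
The measures $\mu^p-\mu^0$ are real and have mass zero. Hence these vectors are linearly independent over $\RR$ when the $\mu^p$ are. By Lemma~\ref{lem:sard}, every such slice of $B_n$ is Lebesgue null. Fubini's theorem shows that a nonsingular random target lies in $B_n$ with probability zero.

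Every nonempty open subset of $\cP(\TT)$ contains a smooth positive density, together with all small perturbations of its first $L$ coefficients. So $B_n$ has empty interior. Being $\sigma$-compact, it is meager.

\medskip\noindent\emph{Proof of (b).} We may assume $\rho^*\ne\lambda$. Fix $a\in\prod_j(0,\eps_j)$ such that $(\varphi^a,\rho^*)$ is degenerate. Let $K$ be the kernel of $\varphi^a$, and let $\cF$ be an uncountable family of stationary measures with common masses $m\in\Sigma_n$ and common risk. Set $P_\mu(k)=|\hat\mu(k)-\hat\rho^*(k)|^2$. By \eqref{eq:risk} and \eqref{eq:perturb},
\begin{equation}\label{eq:da}
\partial_{a_j}\CR(\mu)=-\sum_k\frac{k^2\hat K(k)}{1+a_jk^2}\,P_\mu(k).
\end{equation}

\emph{Step 1: the sequences $P_\mu$, $\mu\in\cF$, span an infinite-dimensional space.}
Suppose not. The sequence $P_\mu$ is the Fourier transform of $\sigma*\check\sigma$, where $\sigma=\mu-\rho^*$ and $\check\sigma$ is its reflection. These measures then span a finite-dimensional space, so all their atoms lie in one countable set. Add the atoms of $\rho^*$ to this set, and lift it to $\RR$. Let $G\subset\TT$ be the image of the $\QQ$-span of these lifts and of $2\pi$. Then $G$ is a countable subgroup. The quotient $\TT/G$ is a $\QQ$-vector space, so it has a translation-invariant total order.

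Fix $\mu\in\cF$, and let $c(q)=\sigma(q)$ for each coset $q\in\TT/G$. For $q\ne0$ we have $c(q)=\mu(q)$, so $c$ has finite support. Each coset is countable, so for $q\neq0$ we also have
\[
0=(\sigma*\check\sigma)(q)=\sum_{q'}c(q'+q)\,c(q').
\]
If the support of $c$ had largest and smallest elements $q_+>q_-$, this sum at $q=q_+-q_-$ would equal $c(q_+)c(q_-)\ne0$. Hence the support has at most one element. In particular, the atoms of $\mu$ outside $G$ lie in a single coset.

Only countably many members of $\cF$ are supported in $G$. Each of the others has the form $\nu_0+\tau_z\nu_1$, where $\tau_z$ is translation by $z$, and $\nu_0$ and $\nu_1\ne0$ are finitely supported in $G$ with masses taken from $m$. There are only countably many such pairs $(\nu_0,\nu_1)$. So for one of them, $\nu_0+\tau_z\nu_1$ is stationary for uncountably many $z$.

If $\nu_0$ has an atom $w$, then for these $z$,
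\[
K'*(\nu_0-\rho^*)(w)+(K'*\nu_1)(w-z)=0 .
\]
The analytic function $K'*\nu_1$ is then constant. This forces $\nu_1$ to be a multiple of $\lambda$, which is impossible. If $\nu_0=0$, take an atom $w$ of $\nu_1$. For the same $z$,
\[
(K'*\nu_1)(w)=(K'*\rho^*)(w+z).
\]
So $K'*\rho^*$ is constant and $\rho^*=\lambda$, which was excluded. This completes Step 1.

\emph{Step 2: condition (iii) holds for $\theta=(a_1,\dots,a_M)$, for some $M$.}
Choose $\mu^0,\dots,\mu^n\in\cF$ with linearly independent $P_{\mu^p}$. We claim that the $n+1$ sequences $(\partial_{a_j}\CR(\mu^p))_{j\ge1}$ are linearly independent. If they are not, \eqref{eq:da} gives a nonzero combination $P$ of the $P_{\mu^p}$ such that
\[
\Phi(u):=\sum_k\frac{k^2\hat K(k)P(k)}{1+uk^2}
\]
vanishes at every $u=a_j$. The sequence $P$ is bounded and even, and $P(0)=0$. Since $\hat K$ decays exponentially, $\Phi\in C^\infty([0,\infty))$. The $a_j$ are positive and tend to zero, so Rolle's theorem shows that $\Phi$ vanishes to infinite order at $0$. That is,
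\[
\sum_kk^{2l+2}\hat K(k)P(k)=0\qquad\text{for all }l\ge0 .
\]
The even analytic function $\sum_kk^2\hat K(k)P(k)e^{ikx}$ therefore vanishes to infinite order at $x=0$, and so it vanishes identically. This gives $P=0$, a contradiction, and the claim follows. Finitely many linearly independent sequences remain independent after truncation to their first $M$ entries, for $M$ large. This yields (iii).

\emph{Step 3: conclusion.}
Let $C_{n,M}$ be the set of $a$ in the compact cube $\prod_j[0,\eps_j]$ for which (i)--(iii) hold for some $m,w^0,\dots,w^n$, with $\theta=(a_1,\dots,a_M)$. The function $F$, its gradient in $w$ and the derivatives \eqref{eq:da} are continuous in $(w,m,a)$. Hence $C_{n,M}$ is $\sigma$-compact. For fixed $(a_j)_{j>M}$, the function $F$ is smooth on $\TT^n\times\Sigma_n\times\prod_{j\le M}(0,\eps_j)$. By Lemma~\ref{lem:sard} and Fubini's theorem, $C_{n,M}$ has probability zero. By Step 2, every $a\in\prod_j(0,\eps_j)$ with $(\varphi^a,\rho^*)$ degenerate lies in one of the countably many sets $C_{n,M}$.
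\end{proof}

\begin{remark}
For an atomless target, the condition on $\rho_0$ is also necessary, by the last step in the proof of Theorem~\ref{thm:uniform}. Theorem~\ref{thm:main} thus identifies the basin of attraction exactly. The proof of (a) also shows that $B$ meets the space of smooth positive densities in a set that is meager for the $C^\infty$ topology. The perturbation in (b) can be made as small as we like in any $C^p$ norm, since $|\widehat{\varphi^a}(k)-\hat\varphi(k)|\le k^2|\hat\varphi(k)|\sum_j\eps_j$.
\end{remark}

\section{The particle discretization}\label{sec:particle}

If $\rho_0=\sum_{i=1}^Nm_i\delta_{w_i(0)}$ with distinct $w_i(0)$, then \eqref{eq:flow} reduces to
\begin{equation}\label{eq:particles}
\frac{dw_i}{dt}=-V_{\rho_t}'(w_i)=-\frac1{m_i}\,\partial_{w_i}\CR\Big(\sum_jm_j\delta_{w_j}\Big).
\end{equation}
For $m_i=1/N$, this is the continuous-time training dynamics of the network $\frac1N\sum_i\varphi(x-w_i)$. Here neither an exceptional set of targets nor a random initialization is needed.

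\begin{theorem}\label{thm:particle}
Let $\varphi$ satisfy Assumption~\ref{ass}. For every $\eps>0$ there is $\delta=\delta(\varphi,\eps)>0$ with the following property. For every $\rho^*\in\cP(\TT)$, and every finitely supported $\rho_0$ whose atoms have mass at most $\delta$, the limit $\rho_\infty=\lim_t\rho_t$ exists and
\[
W_2(\rho_\infty,\rho^*)\le\eps .
\]
In particular, this holds for any $N\ge1/\delta$ distinct particles of equal mass.
\end{theorem}

\begin{proof}
The system \eqref{eq:particles} is the gradient flow of an analytic function on $\TT^N$ for a flat metric. By the theorem of {\L}ojasiewicz \cite{Loj}, every trajectory of an analytic gradient flow on a compact manifold converges. So $\rho_\infty$ exists.

Suppose that the bound fails for some $\eps$. Then there are targets $\rho_j^*$, and finitely supported initial data with atoms of mass at most $1/j$, whose limits $\mu_j$ satisfy $W_2(\mu_j,\rho_j^*)>\eps$. Along a subsequence, $\rho_j^*\to\rho^*$ and $\mu_j\to\mu\ne\rho^*$. The potentials $V_j=K*(\mu_j-\rho_j^*)$ converge in $C^2$ to $V=K*(\mu-\rho^*)$, and $\mu$ is stationary for the target $\rho^*$.

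By Proposition~\ref{prop:unstable}, $\mu$ has an atom $w$ with $V''(w)<0$. Let $c=\mu(\{w\})$. There is an open arc $J\ni w$ such that, for large $j$, we have $V_j''<0$ on $J$ and $\mu_j(J)\ge c/2$. Then $V_j'$ has at most one zero in $J$. Since $\mu_j$ is stationary, its restriction to $J$ is a single atom. Lemma~\ref{lem:atom} now shows that the $j$-th initial distribution has an atom of mass at least $c/2$. This is false for $j>2/c$.
\end{proof}

The uniformity in this theorem has a consequence for the continuous problem.

\begin{theorem}\label{thm:generic}
Let $\varphi$ satisfy Assumption~\ref{ass}, and write $\rho_t[\rho_0,\rho^*]$ for the solution of \eqref{eq:flow}. There is a dense $G_\delta$ set of $\rho_0\in\cP(\TT)$ for which
\[
\lim_{t\to\infty}\ \sup_{\rho^*\in\cP(\TT)}W_2\big(\rho_t[\rho_0,\rho^*],\rho^*\big)=0 .
\]
\end{theorem}

\begin{proof}
Let $R_t(\rho_0,\rho^*)$ be the risk at time $t$. It is continuous in $(\rho_0,\rho^*)$ and nonincreasing in $t$. Since $\cP(\TT)$ is compact, the set
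\[
O_l=\Big\{\rho_0:\ \max_{\rho^*}R_t(\rho_0,\rho^*)<1/l\ \text{ for some }t\Big\}
\]
is open for each $l\ge1$.

By Theorem~\ref{thm:particle}, there is $\delta_l>0$ such that, if $\rho_0$ is finitely supported with atoms of mass at most $\delta_l$, then $\lim_tR_t(\rho_0,\rho^*)<1/l$ for all $\rho^*$. For such $\rho_0$, the open sets $\{\rho^*:R_t(\rho_0,\rho^*)<1/l\}$ increase with $t$ and cover $\cP(\TT)$. One of them is therefore the whole space, so $\rho_0\in O_l$. These $\rho_0$ are dense in $\cP(\TT)$.

By Baire's theorem, $\bigcap_lO_l$ is a dense $G_\delta$ set. For its elements, the risk tends to zero uniformly in $\rho^*$, and hence so does $W_2$.
\end{proof}

\section{A counterexample}

For the uniform target, positive definiteness of a smooth kernel is enough. For other targets it is not, even if the feature is analytic and the data are typical. The construction uses a stable pair of Dirac masses, in the spirit of \cite{FR}.

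\begin{proposition}\label{prop:counter}
There are an even analytic feature with $\hat\varphi(k)>0$ for all $k$, and nonempty open sets $U_0,U^*\subset\cP(\TT)$, such that $W_2(\rho_t,\rho^*)\ge1$ for all $t\ge0$ whenever $\rho_0\in U_0$ and $\rho^*\in U^*$. In particular, this occurs for smooth positive densities.
\end{proposition}

\begin{proof}
Let $\alpha=2\pi/5$. Let $b$ be a nonzero smooth even function supported in $(-\alpha/4,\alpha/4)$, scaled so that $g=b*b$ has $g''(0)=-1$. Set
\[
K_0=g+\tfrac35\,g(\cdot-\alpha)+\tfrac35\,g(\cdot+\alpha).
\]
Then $\hat K_0(k)=\hat b(k)^2(1+\frac65\cos k\alpha)\ge0$, because $\cos k\alpha\ge\cos(4\pi/5)>-5/6$. For $|z|<\alpha/2$,
\begin{equation}\label{eq:K0}
K_0(z)=g(z),\qquad K_0(z\pm\alpha)=\tfrac35\,g(z),\qquad K_0(z\pm2\alpha)=0 .
\end{equation}

Let $\eps>0$ be small. Truncate the Fourier series of $K_0$ and add a small positive multiple of a periodic Gaussian. This gives an even analytic $K$ with $\hat K(k)>0$ for all $k$ and $\|K'-K_0'\|_\infty<\eps$. Take $\hat\varphi=\hat K^{1/2}$. Let $I_\pm$ be the open arcs of radius $\eps$ about $\pm\alpha$, and define the open sets
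\[
U_0=\{\rho:\rho(I_+)>\tfrac12-\eps,\ \rho(I_-)>\tfrac12-\eps\},\qquad U^*=\{\rho:W_2(\rho,\delta_0)<\eps\}.
\]

Let $\rho_0\in U_0$ and $\rho^*\in U^*$. For $x\in I_\pm$, put $u_t(x)=X_t(x)\mp\alpha$, and let $\bar u_t^\pm$ be the average of $u_t$ over $I_\pm$ with respect to $\rho_0$. Initially $|u_0|<\eps$. As long as $\sup|u_t|\le\sqrt\eps$, \eqref{eq:K0} and $g'(z)=-z+O(z^2)$ give, for $x\in I_\pm$,
\begin{align*}
\partial_tu_t(x)&=-\int_{I_\pm}g'\big(u_t(x)-u_t(y)\big)\rho_0(dy)+\tfrac35\,g'(u_t(x))+O(\eps)\\
&=-\tfrac1{10}\,u_t(x)-\tfrac12\,\bar u_t^\pm+O(\eps).
\end{align*}
The error in the first line comes from the mass outside $I_+\cup I_-$, and from replacing $K$ by $K_0$ and $\rho^*$ by $\delta_0$. All implied constants depend only on $g$.

Averaging gives $\frac d{dt}\bar u_t^\pm=-\frac35\bar u_t^\pm+O(\eps)$, so $\bar u_t^\pm=O(\eps)$. Substituting this back gives $|u_t|\le C\eps$, with $C$ independent of $t$ and $\eps$. If $C\eps<\sqrt\eps$, the bound persists for all time by continuity. Thus mass at least $1-2\eps$ stays within $C\eps$ of $\{\alpha,-\alpha\}$. Since $\alpha>1$, the claim follows for small $\eps$.
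\end{proof}

\section{Discussions}

For the uniform target, the entropy argument of \cite{EMW} rests on the inequality $\int V_\mu''\,d\mu<0$, which holds for every $\mu\ne\lambda$. At a stationary point, the identity \eqref{eq:identity} provides a substitute for an arbitrary target. The masses of the atoms are replaced by the positive weights $Z(w_i;S\setminus\{w_i\})$, which depend only on the positions. Since these weights change when the atoms move, they do not directly yield a Lyapunov function. This is why the existence of the limit has to be proved separately.

Several questions are left open.
\begin{enumerate}
\item Can the exceptional sets in Theorem~\ref{thm:main} be removed? By Theorem~\ref{thm:criterion}, for the Gaussian feature it would suffice to show that there is no degenerate target.
\item How fast is the convergence? The threshold $\delta(\varphi,\eps)$ in Theorem~\ref{thm:particle} comes from compactness and is not explicit.
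\item Does the generic set in Theorem~\ref{thm:generic} contain measures with a density?
\item Is there an analog in higher dimensions? Both \eqref{eq:tp} and the finiteness in Lemma~\ref{lem:finite} use the fact that the weights are one-dimensional.
\end{enumerate}

{\small
\begin{thebibliography}{99}

\bibitem{AKSG} M. Arbel, A. Korba, A. Salim and A. Gretton. Maximum mean discrepancy gradient flow. In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem{BCM} D. Benedetto, E. Caglioti and U. Montemagno. On the complete phase synchronization for the Kuramoto model in the mean-field limit. \emph{Commun. Math. Sci.}, 13, 2015.

\bibitem{BV} S. Boufad\`ene and F.-X. Vialard. On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy. arXiv:2312.00800, 2023.

\bibitem{CB} L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. In \emph{Advances in Neural Information Processing Systems}, 2018.

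\bibitem{CCCF} L. Chizat, M. Colombo, R. Colombo and X. Fern\'andez-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.

\bibitem{dB} N. G. de Bruijn. On some multiple integrals involving determinants. \emph{J. Indian Math. Soc.}, 19:133--151, 1955.

\bibitem{DLRR} A. Desai, J. Liu, S. Roplekar and M. Rosenzweig. A jump-modified Wasserstein gradient flow for maximum mean discrepancy with energy kernels. arXiv:2610.29007, 2026.

\bibitem{Dob} R. L. Dobrushin. Vlasov equations. \emph{Funct. Anal. Appl.}, 13:115--123, 1979.

\bibitem{DSBHS} R. Duong, V. Stein, R. Beinert, J. Hertrich and G. Steidl. Wasserstein gradient flows of MMD functionals with distance kernel and Cauchy problems on quantile functions. arXiv:2408.07498, 2024.

\bibitem{EMW} W. E, C. Ma and L. Wu. Machine learning from a continuous viewpoint I. arXiv:1912.12777, 2019.

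\bibitem{FR} K. Fellner and G. Raoul. Stable stationary states of non-local interaction equations. \emph{Math. Models Methods Appl. Sci.}, 20:2267--2291, 2010.

\bibitem{KSCBC} S. S. Kang, L. Sharrock, X. Cheng, F.-X. Briol and Z. Chen. A gradient flow perspective on minimum MMD estimation. arXiv:2607.03871, 2026.

\bibitem{Karlin} S. Karlin. \emph{Total Positivity, Vol. I}. Stanford University Press, 1968.

\bibitem{LR} Z. Lin and P. Rigollet. Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies. arXiv:2609.27008, 2026.

\bibitem{Loj} S. {\L}ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. In \emph{Seminari di Geometria 1982--1983}, Universit\`a di Bologna, 1984.

\bibitem{MSW} J. C. Mairhuber, I. J. Schoenberg and R. E. Williamson. On variation diminishing transformations on the circle. \emph{Rend. Circ. Mat. Palermo}, 8:241--270, 1959.

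\bibitem{PP} S. Park and R. L. Pego. Convergence and non-convergence in a nonlocal gradient flow. arXiv:2308.04281, 2023.

\bibitem{RSW} M. Rosenzweig, D. Slep\v{c}ev and L. Wang. Wasserstein gradient flows of maximum mean discrepancy with energy kernels. arXiv:2608.01182, 2026.

\bibitem{TZ} R. Tribe and O. Zaboronski. The Ginibre evolution in the large-$N$ limit. \emph{J. Math. Phys.}, 55, 2014.

\bibitem{Vas} O. Vasicek. A test for normality based on sample entropy. \emph{J. Roy. Statist. Soc. Ser. B}, 38:54--59, 1976.

\end{thebibliography}
}

\end{document}
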